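\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{\bf Maximizing Submodular Functions in the Presence of Biases with Any Number of Attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recommendation systems often choose $k$ items to maximize a sum of concave functions, one for each of $m$ attributes, using utilities distorted by unknown group-dependent biases. Mehrotra and Vishnoi showed that if each item is relevant to one attribute, then a $1-\eps$ fraction of the optimal latent utility can be recovered once $k$ exceeds a threshold $\wt O(m^8\gamma^{-10}\tau^{-4}\eps^{-4})$. Here $\gamma$ is the relative size of the smallest of $p$ groups, and non-zero utilities lie in $[\tau,1/\tau]$. We remove the dependence on $m$: a threshold of $\wt O(p\gamma^{-1}(\tau^{-2}\eps^{-2}+\eps^{-3}))$ suffices for any number of attributes. For two groups and fixed $m\ge2$, the same algorithm has the optimal threshold up to logarithmic factors. If the bias may also depend on the attribute, the optimal threshold is $\wt\Theta(m\gamma^{-1}\tau^{-2}\eps^{-2})$. Finally, if items may be relevant to several attributes, then the best ratio attainable for large $k$ and every $\tau$ is exactly $(1+\gamma_1)/2$, where $\gamma_1$ is the fraction of items in the unbiased group. All of the algorithms run in polynomial time.
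\end{abstract}

\section{Introduction}

A playlist, a news feed and a page of search results are all small subsets of a large catalog. A tenth item on some topic adds less to such a subset than the first did, so its value is commonly modeled by a submodular function \cite{AGHI09}.

\paragraph{A family of submodular functions.}
Suppose item $i\in[n]$ has utility $W_{ij}\ge0$ for attribute $j\in[m]$, such as a genre or an artist. Mehrotra and Vishnoi \cite{MV23} point out that several objectives used in practice have the form
\begin{equation}\label{eq:F}
F(S)=\sum\nolimits_{j=1}^m g_j\big(W_j(S)\big),\qquad W_j(S):=\sum\nolimits_{i\in S}W_{ij},
\end{equation}
with each $g_j$ concave and non-decreasing. Let $\opt:=\max_{|S|\le k}F(S)$.

\paragraph{A model of bias.}
Utilities are learned from people and can inherit their biases. In the model of \cite{MV23}, which extends that of Kleinberg and Raghavan \cite{KR18}, the latent matrix $W$ is arbitrary and the items are divided at random into $p$ groups. One reference group is observed correctly. In each other group, the utilities pass through an unknown increasing function before the platform sees them.

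\paragraph{Related work.}
For linear objectives, proportional representation recovers almost all of the latent utility \cite{CMV20,MPV22}. For the family \eqref{eq:F}, the best guarantee we know of is the main theorem of \cite[Theorem 4.3]{MV23}. It assumes that the categories are disjoint, meaning that no item has positive utility for two attributes. It gives $F(S)\ge(1-\eps)\opt$ with probability $1-\eps$ for all $k\ge k_0$, where
\[
k_0=\wt O\big(m^8\gamma^{-10}\tau^{-4}\eps^{-4}\big).
\]
Its algorithm estimates a quota for each category from the reference group, so it needs many selected items per category. A catalog, however, can have far more artists than a playlist has slots. Handling a wider range of $k$ is left open in \cite{MV23}, and overlapping categories are studied there only by simulation.

\begin{center}
\fbox{\emph{Must $k$ grow with $m$? And how much can be recovered when categories overlap?}}
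\end{center}

\paragraph{Our contributions.}
Our main result is that, under the hypotheses of \cite{MV23}, $k$ need not grow with $m$ (Theorem~\ref{thm:main}). The new threshold also has smaller exponents in $1/\eps$, $1/\tau$ and $1/\gamma$.

The theorem of \cite{MV23} also covers biases that depend on the attribute, and their algorithm represents groups proportionally. Theorem~\ref{thm:attr} keeps both features and has the optimal threshold up to a logarithmic factor. In that more general model a linear dependence on $m$ is unavoidable (Theorem~\ref{thm:lower}). The thresholds for disjoint categories are as follows; the lower bounds use two groups.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lccc}
\toprule
Bias & \cite{MV23} & Upper bound here & Lower bound here\\
\midrule
Common & $\wt O\big(\frac{m^8}{\gamma^{10}\tau^4\eps^4}\big)$ &
$\wt O\big(\frac{p}{\gamma\tau^2\eps^2}+\min\{\frac m\eps,\frac{p}{\gamma\eps^3}\}\big)$ &
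$\Omega\big(\frac1{\gamma\tau^2\eps^2}\big)$\\
Attribute-specific & $\wt O\big(\frac{m^8}{\gamma^{10}\tau^4\eps^4}\big)$ &
$\wt O\big(\frac m{\gamma\tau^2\eps^2}\big)$ &
$\Omega\big(\frac m{\gamma\tau^2\eps^2}\big)$\\
\bottomrule
\end{tabular}
\end{center}

We then drop disjointness. If the reference group holds a $\gamma_1$ fraction of the items, an efficient algorithm recovers a $\frac{1+\gamma_1}2-\eps$ fraction of $\opt$ for large $k$ (Theorem~\ref{thm:overlap}). No algorithm guarantees more than $\frac{1+\gamma_1}2+\tau$, even for a linear objective with two attributes (Theorem~\ref{thm:lower}).

\section{Other related work}

\paragraph{Selection in the presence of bias.}
Work after \cite{MV23} treats different problems. Boehmer et al.\ \cite{BCHMV23} study multiwinner scores computed from many i.i.d.\ biased rankings, a family incomparable to \eqref{eq:F}. The papers \cite{CKVX24,KV25} assign candidates with biased evaluations to institutions. Online selection with incomparable groups is studied in \cite{CCDN21}.

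\paragraph{Techniques.}
Aligning the quantiles of different groups is a standard repair for biased scores \cite{FFMSV15}; our main algorithm refines this idea. The algorithm behind Theorem~\ref{thm:attr} follows the two-part design of \cite{MV23}, with a different padding rule and analysis. Lemma~\ref{lem:half} adapts the minimax argument behind maximal lotteries \cite{Fis84} and popular mixed matchings \cite{KMN11}. The use of Ramsey's theorem to make an algorithm comparison-based is classical \cite{MSM85}; see also \cite{GST22}.

\section{Model}

Let $F$ be as in \eqref{eq:F}, with each $g_j\colon\R_{\ge0}\to\R_{\ge0}$ concave and non-decreasing, and let $k\le n$. Every non-zero entry of $W$ lies in $[\tau,1/\tau]$. The $j$-th \emph{category} is $C_j:=\{i:W_{ij}>0\}$. The groups $G_1,\dots,G_p$ form a uniformly random partition of $[n]$ with prescribed sizes $|G_\ell|=\gamma_\ell n$. Put $\gamma:=\min_\ell\gamma_\ell>0$, so $p\le1/\gamma$.

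\begin{definition}[\textbf{Models of bias} \cite{MV23}]
For $i\in G_\ell$, the observed utility is $\wh W_{ij}=\phi_\ell(W_{ij})$ under \emph{common bias} and $\wh W_{ij}=\phi_{\ell j}(W_{ij})$ under \emph{attribute-specific bias}. The bias functions are strictly increasing, and they are the identity for $\ell=1$. They are fixed, along with $F$, before the partition is drawn.
\end{definition}

Common bias is the main model of \cite{MV23}. It is a special case of attribute-specific bias.

\begin{problem}
Given $\wh W$, $k$, the groups, the categories and evaluation oracles for the $g_j$, find a set $S$ with $|S|\le k$ and $F(S)$ as close to $\opt$ as possible.
\end{problem}

\begin{assumption}[\textbf{Disjoint categories}]\label{as:disj}
The sets $C_1,\dots,C_m$ are pairwise disjoint.
\end{assumption}

A set of size $k$ is \emph{proportional} if it has $\lfloor\gamma_\ell k\rfloor$ or $\lceil\gamma_\ell k\rceil$ items from each $G_\ell$. A set with at most $\gamma_\ell k$ items from each $G_\ell$ extends to a proportional one.

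In the algorithms and proofs we change units so that non-zero utilities lie in $[1,\rho]$, where $\rho:=\tau^{-2}$. We fix an optimal set $S^\star$, independently of the partition. For a vector $x$ we write $x(A):=\sum_{i\in A}x_i$, and $|x|$ for the sum of all entries.

\section{Theoretical results}

\subsection{Small budgets and overlapping categories limit every algorithm}

\begin{theorem}[\textbf{Limits on recovering latent utility}]\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for $p=2$, rational $\gamma_1\in(0,1)$, and every randomized algorithm.
\begin{enumerate}
\item[(a)] Let $\gamma=\gamma_1\le\frac12$, $\tau\le\frac13$, $m\ge2$ and $k\ge m/(\gamma\tau^2)$. Some instance with disjoint categories and attribute-specific bias has
\[
\E[F(S)]\le\Big(1-c\sqrt{m/(\gamma\tau^2k)}\Big)\opt .
\]
For $m=2$ the instance has common bias.
\item[(b)] Let $\tau<\frac12$ and $k\ge1$. Some instance with $m=2$, linear $g_1,g_2$ and common bias has $\E[F(S)]\le\big(\frac{1+\gamma_1}2+\tau\big)\opt$.
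\end{enumerate}
\end{theorem}

A guarantee of $(1-\eps)\opt$ with probability $1-\eps$ implies $\E[F(S)]\ge(1-2\eps)\opt$. Part (a) therefore gives the lower bounds in the table for all $\eps$ below an absolute constant.

\subsection{An algorithm whose guarantee does not depend on the number of attributes}

\paragraph{Our algorithm.}
Under Assumption~\ref{as:disj}, each item of $C:=\bigcup_jC_j$ has a single non-zero utility $w_i$, observed as $\wh w_i$. We estimate it on the grid of \emph{levels} $u_h:=(1+\eps/3)^h$, where $0\le h\le Q:=\lfloor\log_{1+\eps/3}\rho\rfloor$. Define the \emph{prices}
\[
\pi_j(h,r):=g_j(ru_h)-g_j((r-1)u_h),\qquad 1\le r\le|C_j|,
\]
which are non-increasing in $r$. Each $\pi\ge0$ gives a vector of caps $d_j=\#\{r:\pi_j(h,r)>\pi\}$. Let $\mathcal D_h$ be the set of these vectors. It is a chain in the coordinatewise order and has at most $n+1$ members. For $A\subseteq C$ and disjoint $X,Y\subseteq C$, define the \emph{rank} and the \emph{share}
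\[
\rk_d(A):=\sum_j\min\{d_j,|A\cap C_j|\},\qquad
\sh_d(X,Y):=\sum_j\sum_{i\in X\cap C_j}\min\Big\{1,\frac{d_j}{|(X\cup Y)\cap C_j|}\Big\}.
\]
If each category divides its term of $\rk_d(X\cup Y)$ equally among its items in $X\cup Y$, then $X$ receives $\sh_d(X,Y)$. Finally, set
\[
q_\ell:=\frac{\gamma_1}{\gamma_1+\gamma_\ell},\quad
\eta:=\frac{\eps}{18p(1+\ln\rho)},\quad
D:=\frac3\eta\ln\frac{6p(Q+1)}{\gamma\eta^2\delta},\quad
B:=\Big\lceil\frac{6D}\gamma\Big\rceil .
\]

\begin{algorithm}[ht]
\caption{}\label{alg:main}
\begin{algorithmic}[1]
\State If $|C|\le k$, return any set of size $k$ containing $C$
\Statex \emph{Part 1: Certify lower bounds on the latent utilities}
\State Set $v_i:=\max\{u_h:u_h\le w_i\}$ for $i\in C\cap G_1$, and $v_i:=1$ for the rest of $C$
\For{$1\le h\le Q$ and $2\le\ell\le p$}
\State Let $X:=\{i\in C\cap G_1:w_i\ge u_h\}$, and sort $C\cap G_\ell$ by decreasing $\wh w_i$
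\State Let $Y$ be the shortest prefix of this list (empty if there is none) with
\begin{equation}\label{eq:test}
\sh_d(X,Y)\le(1+\eta)\,q_\ell\,\rk_d(X\cup Y)+D\quad\text{for all }d\in\mathcal D_h
\end{equation}
\State Set $v_i:=\max\{v_i,u_h\}$ for all $i\in Y$
\EndFor
\Statex \emph{Part 2: Select greedily with the certified utilities}
\State Sort each $C_j$ by decreasing $v_i$; let $P_{j,t}$ be the sum of its first $t$ values
\State Give the $t$-th item of $C_j$ the gain $g_j(P_{j,t})-g_j(P_{j,t-1})$
\State \Return the $k$ items of largest gain, breaking ties toward smaller $t$
\end{algorithmic}
\end{algorithm}

\paragraph{Main theoretical result.}
The threshold below is bounded independently of $n$ and $m$.

\begin{theorem}[\textbf{Near-optimal latent utility for any number of attributes}]\label{thm:main}
Suppose the bias is common and Assumption~\ref{as:disj} holds. Let $\eps,\delta\in(0,1)$ and
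\[
k\ \ge\ k_0:=\frac3\eps\big(\rho B+2\min\{m,QB\}\big)
=\wt O\Big(\frac p{\gamma\tau^2\eps^2}+\min\Big\{\frac m\eps,\frac p{\gamma\eps^3}\Big\}\Big),
\]
where $\wt O$ hides only powers of $\log\frac2{\eps\delta\gamma\tau}$. Then Algorithm~\ref{alg:main} outputs a set $S$ of size $k$ such that $F(S)\ge(1-\eps)\opt$ with probability at least $1-\delta$ over the partition. The algorithm is deterministic and runs in time polynomial in $n$, $m$ and $Q$.
\end{theorem}

The first term dominates if $m\le1/(\gamma\tau^2\eps)$ or $\eps\ge\tau^2$. For two groups it then matches Theorem~\ref{thm:lower}(a) up to logarithms. The algorithm uses $\eps$, $\delta$ and $\tau$ as inputs. Setting all three to $k^{-1/5}$ gives a single algorithm that, as in \cite{MV23}, works for every $\eps$ and $\tau$ once $k$ is large. Its threshold is still independent of $m$.

\subsection{Attribute-specific bias and overlapping categories}

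\begin{theorem}[\textbf{Attribute-specific bias}]\label{thm:attr}
There are an absolute constant $c_0$ and a deterministic polynomial-time algorithm with the following property. Suppose the bias is attribute-specific, Assumption~\ref{as:disj} holds, $\eps,\delta\in(0,\frac12]$, and
\[
k\ge c_0\,\frac m{\gamma\tau^2\eps^2}\ln\frac k\delta .
\]
Given $\eps$, the algorithm outputs a proportional set $S$ such that $F(S)\ge(1-\eps)\opt$ with probability at least $1-\delta$.
\end{theorem}

\begin{theorem}[\textbf{Overlapping categories}]\label{thm:overlap}
Suppose the bias is attribute-specific and the categories are arbitrary. For $\eps,\delta\in(0,1)$ there is $k_1=\mathrm{poly}(m,1/\gamma,1/\tau,1/\eps,\log(2/\delta))$ such that, for $k\ge k_1$, a randomized polynomial-time algorithm given $\eps,\delta,\tau$ outputs a proportional set $S$ with
\[
\Pr\Big[F(S)\ge\Big(\frac{1+\gamma_1}2-\eps\Big)\opt\Big]\ge1-\delta .
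\]
\end{theorem}

\subsection{Proof overview of Theorem~\ref{thm:main}}

\paragraph{Technical challenges.}
When $m\gg k$, a category may contain no reference item, so categories cannot be calibrated one at a time. Matching quantiles over the whole catalog can misplace about $\sqrt n$ items, which may be far more than $k$. We would like to count only the items that matter to the optimum, but these depend on the hidden utilities.

\paragraph{Approach.}
The caps discard items that would be worth little, and they are computed without the hidden utilities. Since they form a chain, the union bound over them involves neither $n$ nor $m$. The true level set passes \eqref{eq:test}, so the shortest passing prefix overestimates no item, and it has nearly the right rank (Lemma~\ref{lem:cal}). We then compare $S$ with $S^\star$ at the price $\lambda$ of the last greedy step (Lemma~\ref{lem:greedy}). All but $B$ errors per level are charged to the utility of $S$. The remaining errors can lie in very valuable categories, and we control them by truncating the slope of $g_j$ at $\lambda$.

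\section{Proofs}

We use two properties of a concave non-decreasing $g\ge0$ throughout. First, $g(\theta y)\ge\theta g(y)$ for $\theta\in[0,1]$. Second, the increment of $g$ over an interval cannot grow when the interval is shifted to the right.

Let $Z$ be a sum of $[0,1]$-valued terms that are independent, or are sampled uniformly without replacement from a fixed list. Let $\mu=\E Z$. The Chernoff bound $\Pr[|Z-\mu|>t]\le2e^{-t^2/(2\mu+t)}$ holds in both cases \cite[Theorem 4]{Hoe63}. For $0<\eta\le1$, $D>0$ and $t=\eta\mu+D$ we have $2\mu+t\le3t/\eta$, so
\begin{equation}\label{eq:chernoff}
\Pr\big[|Z-\mu|>\eta\mu+D\big]\le2e^{-\eta(\eta\mu+D)/3}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix $n$, $k$, the $g_j$, the categories and the two group sizes. An \emph{ordinal instance} is a matrix $A$ with these categories and entries in $\{0\}\cup[1,\rho)$, together with a linear order on each $C_j$ along which $A_{ij}$ is non-increasing. Its \emph{view} consists of the partition, the rows of $A$ in $G_1$, and the restriction of each order to each group.

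\begin{lemma}\label{lem:ramsey}
Fix a finite family of ordinal instances, an algorithm $\mathcal A$ and a small $\xi>0$. There is a randomized rule $\mathcal A'$, depending only on the view, with the following property. Each member $A$ of the family has a corresponding instance $(W,\phi)$, with the same categories and $|W_{ij}-A_{ij}|\le\xi$, on which the outputs of $\mathcal A$ and $\mathcal A'$ are within total variation distance $\xi$ for every partition. If $m=2$ and all non-zero entries of column $1$ are smaller than those of column $2$, the bias is common.
\end{lemma}

\begin{proof}
The product Ramsey theorem \cite[Section 5.1]{GRS90} says the following. Given sizes $t_1,\dots,t_s\le n$ and a number of colors, let $Z_1,\dots,Z_s$ be large enough finite sets. For any coloring of the tuples $(Y_a)_a$ with $Y_a\subseteq Z_a$ and $|Y_a|=t_a$, there are $n$-element sets $X_a\subseteq Z_a$ such that all tuples with $Y_a\subseteq X_a$ have the same color.

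Take large finite sets $Z_{1j}\subset(0,\xi)$ and $Z_{2j}\subset(j,j+1)$. A view, together with sets $Y_{\ell j}\subseteq Z_{\ell j}$ of sizes $|C_j\cap G_\ell|$, determines an input matrix. Namely, assign the numbers of $Y_{\ell j}$ in decreasing order along $C_j\cap G_\ell$, add $A_{ij}$ if $\ell=1$, and put zeros elsewhere. Split the simplex of output distributions into finitely many parts of diameter at most $\xi$. Color $(Y_{\ell j})$ by the part containing the output distribution of $\mathcal A$. Applying the theorem successively to the finitely many views gives $n$-element sets $X_{\ell j}$ on which the color depends only on the view. Let $\mathcal A'$ use a fixed distribution of that color.

Let $x_{\ell j}(r)$ be the $r$-th largest element of $X_{\ell j}$. If $i$ is $r$-th in the order on $C_j$, set $W_{ij}=A_{ij}+x_{1j}(r)$ and $\phi_{2j}(W_{ij})=x_{2j}(r)$. Set $\phi_{2j}(0)=0$. These values extend to a strictly increasing function, and every partition produces an input of the above form. Under the last hypothesis and for small $\xi$, the values for both columns extend to one strictly increasing function.
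\end{proof}

The functions $g_j$ below are Lipschitz and $\xi$ is arbitrary. It thus suffices to bound $\E[F(S)/\opt]$, with some slack, for a random ordinal instance and a rule that sees only the view. Averaging then gives a fixed instance. (Adding a tiny linear term would make the $g_j$ strictly increasing.)

\paragraph{Part (a).}
Take any admissible $n\ge2k$. Let $t=\lfloor k/m\rfloor$, $b=\lfloor\rho/4\rfloor$ and $N=\lfloor t/(1+b)\rfloor$. The hypotheses give $b\ge\rho/8$ and $N\ge k/(2m\rho)\ge1/(2\gamma)$. Hence $\kappa:=1/(4\sqrt{\gamma N})<\frac12$.

Category $C_1$ has $k$ items of value $1$ in a fixed order, and $g_1(x)=x$. For $j\ge2$, category $C_j$ has $t$ items and $g_j(x)=\min\{x,2t\}$. A fixed set of $N$ of these items are \emph{candidates}. Independently for each $j$, draw $\theta_j$ uniformly from $\{\frac12,\frac12+\kappa\}$ and make each candidate \emph{high} independently with probability $\theta_j$. High items have value $2+2b$, and the rest of $C_j$ have value $2$. List the high candidates in random order, then the other candidates in random order, then the remaining items in a fixed order.

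Let $a_j$ be the number of high items and $s_j^\star:=t-ba_j\ge a_j$. If $S$ has $s_j$ items from $C_j$, then
\[
F(S)\le k+\sum_{j\ge2}\big(\min\{2s_j+2ba_j,2t\}-s_j\big)
=k+\sum_{j\ge2}\big(2t-s_j^\star-|s_j-s_j^\star|\big).
\]
Equality holds for the set that takes the first $s_j^\star$ items of each $C_j$ and fills up from $C_1$. Writing $\wh a_j:=(t-s_j)/b$, we get $\opt\le3k$ and $\opt-F(S)\ge b\sum_{j\ge2}|\wh a_j-a_j|$.

Fix $j\ge2$, and let $N_1$ be the number of its candidates in $G_1$. By Markov's inequality, $N_1\le\frac32\gamma N\le\frac34N$ with probability at least $\frac13$. Condition on such a partition. The order of the candidates in $G_2$ is uniform and independent of how many of them are high. So the view depends on $\theta_j$ only through $N_1$ Bernoulli variables. If $a_j'$ is their sum, then $\E[a_j\mid\text{view},\theta_j]=a'_j+(N-N_1)\theta_j$.

The laws of the view under the two values of $\theta_j$ have Kullback--Leibler divergence at most $4N_1\kappa^2\le\frac38$. By Pinsker's inequality they have common mass at least $\frac12$. Jensen's inequality, followed by the triangle inequality on this common mass, gives
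\[
\E|\wh a_j-a_j|\ge\E\big|\wh a_j-a_j'-(N-N_1)\theta_j\big|\ge\tfrac14(N-N_1)\kappa\ge N\kappa/16 .
\]
Without the conditioning, $\E|\wh a_j-a_j|\ge\sqrt{N/\gamma}/192$. The expected relative loss is therefore at least $(m-1)b\sqrt{N/\gamma}/(576k)=\Omega(\sqrt{m\rho/(\gamma k)})$.

\paragraph{Part (b).}
Let $a=1/(2\tau)>1$, $g_1(x)=x/a$ and $g_2(x)=x/(2a^2)$. Arrange the items on a line uniformly at random, and draw an integer $s$ uniformly from $[n/3,2n/3]$. Column $1$ equals $a$ at positions up to $s+k$ and $1$ afterwards; it is ordered from left to right. Column $2$ equals $2a$ at positions up to $s$ and $2a^2=\rho/2$ afterwards; it is ordered from right to left. The \emph{good} items, at positions $s+1,\dots,s+k$, are worth $2$ each. All others are worth $1+2\tau$.

Let $x$ count the items of $G_1$ at positions up to $s$, and let $y$ count its good items. The view consists of $(x,y)$, the partition and the order within each group. The last two are independent of $(s,x,y)$. Given $s$, the variable $x$ is hypergeometric. By Stirling's formula each of its values has probability $O(n^{-1/2})$, with a constant depending on $\gamma_1$. Hence any guess of $s$ from the view succeeds with probability at most
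\[
\sum\nolimits_{x,y}\max\nolimits_s\Pr[s,x,y]\le(n+1)(k+1)\cdot O(n^{-3/2}).
\]
The $r$-th item of $G_2$ is good only if $x+r-k\le s<x+r$. So the number of good items in $S\cap G_2$ is at most the number of successes among $k^2$ guesses, and its expectation tends to $0$ as $n\to\infty$. Since $\E y=\gamma_1k$ and $\opt=2k$,
\[
\frac{\E[F(S)]}{\opt}\le\frac{1+2\tau+(1-2\tau)\gamma_1}2+o(1)=\frac{1+\gamma_1}2+(1-\gamma_1)\tau+o(1).
\]
Taking $n$ large completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Assume $|C|>k$, since otherwise the output is optimal. Let $\bar w_i$ be $w_i$ rounded down to a level, and let $\bar F$ be the objective with utilities $\bar w$. Then $\bar F\le F\le(1+\eps/3)\bar F$. For the final vector $v$, put
\[
H_h:=\{i\in C:w_i\ge u_h\},\qquad\wh H_h:=\{i\in C:v_i\ge u_h\},\qquad\beta:=3p\eta .
\]

\begin{lemma}\label{lem:cal}
With probability at least $1-\delta$, we have $v\le\bar w$ and
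\begin{equation}\label{eq:rank}
\rk_d(H_h)-\rk_d(\wh H_h)\le\beta\,\rk_d(\wh H_h)+B\qquad\text{for all }1\le h\le Q,\ d\in\mathcal D_h .
\end{equation}
\end{lemma}

\begin{proof}
Fix $h$ and $\ell\ge2$. Let $X=H_h\cap G_1$ and $Y_\ell^\star=H_h\cap G_\ell$. Condition on $G_1\cup G_\ell$. This fixes $A=X\cup Y_\ell^\star$, and $G_1$ is a uniformly random subset of $G_1\cup G_\ell$ of relative size $q_\ell\ge\gamma$.

For $d\in\mathcal D_h$, give each $i\in A\cap C_j$ the weight $\min\{d_j,|A\cap C_j|\}/|A\cap C_j|$. The weights lie in $[0,1]$ and sum to the integer $R=\rk_d(A)$. Their sum over $G_1$ is $\sh_d(X,Y_\ell^\star)$. As $\mathcal D_h$ is a chain, different weight vectors have different values of $R$. By \eqref{eq:chernoff}, the inequality
\begin{equation}\label{eq:share}
\big|\sh_d(X,Y_\ell^\star)-q_\ell R\big|\le\eta q_\ell R+D
\end{equation}
fails for some $d$ with probability at most
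\[
\sum\nolimits_{R\ge1}2e^{-\eta(\eta q_\ell R+D)/3}\le\frac6{\gamma\eta^2}e^{-\eta D/3}=\frac\delta{p(Q+1)} .
\]
So with probability at least $1-\delta$, \eqref{eq:share} holds for all $h,\ell,d$. Assume this from now on.

Since $\phi_\ell$ is strictly increasing and the same for all attributes, $Y_\ell^\star$ is a prefix of the sorted list. It passes \eqref{eq:test}. Hence the prefix $Y_\ell$ chosen by the algorithm lies in $Y^\star_\ell$, which proves $v\le\bar w$.

Let $\wh R=\rk_d(X\cup Y_\ell)$. The share of $X$ does not decrease when $Y$ shrinks, so
\[
(1-\eta)q_\ell R-D\le\sh_d(X,Y_\ell^\star)\le\sh_d(X,Y_\ell)\le(1+\eta)q_\ell\wh R+D .
\]
As $\eta\le\frac13$, this gives $R-\wh R\le3\eta\wh R+3D/q_\ell$. The function $\rk_d$ is monotone and submodular, and $X\cup Y_\ell\subseteq\wh H_h\subseteq H_h$ for every $\ell$. Therefore
\[
\rk_d(H_h)-\rk_d(\wh H_h)\le\sum_{\ell\ge2}\big(\rk_d(X\cup Y_\ell^\star)-\rk_d(X\cup Y_\ell)\big)
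\le\beta\,\rk_d(\wh H_h)+3D\sum_{\ell\ge2}\frac1{q_\ell}.
\]
The last sum is at most $p+1/\gamma_1\le2/\gamma$, and \eqref{eq:rank} follows.
\end{proof}

\begin{lemma}\label{lem:greedy}
If $v\le\bar w$ and \eqref{eq:rank} holds, then
\[
\bar F(S^\star)\le\Big(1+2\beta\ln\rho+\frac{\rho B+2\min\{m,QB\}}k\Big)\bar F(S).
\]
\end{lemma}

\begin{proof}
Gains are non-increasing along each sorted category, so $S\cap C_j$ is a prefix. Let $k_j$ be its size, $y_j:=v(S\cap C_j)$ and $\bar y_j:=\bar w(S\cap C_j)\ge y_j$. Let $\lambda\ge0$ be the smallest selected gain. All unselected gains are at most $\lambda$, and
\begin{equation}\label{eq:lambda}
\lambda k\le\sum\nolimits_jg_j(y_j)\le\bar F(S).
\end{equation}

Write $n_j(h)=|H_h\cap C_j|$, $\wh n_j(h)=|\wh H_h\cap C_j|$ and $\Delta_h=u_h-u_{h-1}$. A \emph{cell} is a triple $(j,h,r)$ with $h\ge1$ and $1\le r\le n_j(h)$. Its price is $\pi_j(h,r)$. It is \emph{certified} if $r\le\wh n_j(h)$. It is \emph{active} if it is not certified and its price exceeds $\lambda$. At each level, call the $B$ most expensive active cells \emph{exceptional} (all of them, if there are fewer). Call the other active cells \emph{ordinary}.

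\medskip\noindent\emph{Step 1: At each level $h$, the ordinary cells have total price at most $2\beta\bar F(S)$.}
For $\pi\ge0$, let $N(\pi)$ count the certified cells at level $h$ with price above $\max\{\pi,\lambda\}$. Apply \eqref{eq:rank} to the caps defined by $\max\{\pi,\lambda\}$. It says that at most $\beta N(\pi)+B$ active cells have price above $\pi$. Hence at most $\beta N(\pi)$ ordinary cells do. Integrating over $\pi$, the total ordinary price is at most
\[
\beta\sum\nolimits_j\sum\nolimits_{r\le r_j}\pi_j(h,r)\le\beta\sum\nolimits_jg_j(r_ju_h),
\]
where $r_j$ counts the certified cells $(j,h,r)$ with price above $\lambda$.

We claim that $r_ju_h\le2y_j$. If $k_j\ge r_j$, then $y_j\ge r_ju_h$. Otherwise the first unselected item of $C_j$ has $v_i\ge u_h$, so
\[
g_j(y_j+u_h)-g_j(y_j)\le\lambda<\pi_j(h,r_j).
\]
Concavity forces $y_j>(r_j-1)u_h$. In particular $k_j\ge1$, so $r_j\ge2$ and the claim follows. Thus $g_j(r_ju_h)\le2g_j(y_j)$, and \eqref{eq:lambda} completes the step.

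\medskip\noindent\emph{Step 2: Raising $v$ to $\bar w$.}
Fix $j$. Let $f$ be concave and non-decreasing, with $g_j-f$ non-decreasing. For a list $z_1\ge z_2\ge\cdots$ of $|C_j|$ values, define
\[
\Lambda_f(z):=\max_{0\le t\le|C_j|}\big(f(z_1+\dots+z_t)-\lambda t\big).
\]
Regard $v$ and $\bar w$ as the sorted lists of their values on $C_j$. We show that
\begin{equation}\label{eq:raise}
\Lambda_f(\bar w)-\Lambda_f(v)\le\sum_{(h,r):\,(j,h,r)\text{ active}}\big(f(ru_h)-f(ru_h-\Delta_h)\big).
\end{equation}
Start from $v$. For $h=1,\dots,Q$, and for $r=\wh n_j(h)+1,\dots,n_j(h)$ in turn, raise the $r$-th entry to $u_h$. Just before this move, the first $r-1$ entries are at least $u_h$. The $r$-th entry equals $u_{h-1}$, because $\wh n_j(h)<r\le n_j(h-1)$. So the list stays sorted and ends at $\bar w$.

Consider one move, and let $t$ be the smallest maximizer in $\Lambda_f$ after it. If $t<r$, the move has not increased $\Lambda_f$. Suppose $t\ge r$. By minimality, the $t$-th increment of $f$ along the list exceeds $\lambda$, and hence so does the $r$-th. The $r$-th increment is at most $f(ru_h)-f((r-1)u_h)\le\pi_j(h,r)$, so the cell is active. The move raised the sum of the first $t$ entries by $\Delta_h$, to a value of at least $ru_h$. It therefore increased $\Lambda_f$ by at most $f(ru_h)-f(ru_h-\Delta_h)$. This proves \eqref{eq:raise}.

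By concavity, each term of \eqref{eq:raise} is at most $\frac{\Delta_h}{u_h}\pi_j(h,r)$. Let $O_j$ be the sum of these bounds over the ordinary cells of category $j$. Since $\sum_h\Delta_h/u_h\le\ln\rho$, Step 1 gives $\sum_jO_j\le2\beta\ln\rho\cdot\bar F(S)$.

\medskip\noindent\emph{Step 3: The loss in one category.}
Let $y_j^\star=\bar w(S^\star\cap C_j)$ and
\[
L_j:=\big(g_j(y_j^\star)-\lambda|S^\star\cap C_j|\big)-\big(g_j(\bar y_j)-\lambda k_j\big).
\]
As $\sum_jk_j=k$, we have $\bar F(S^\star)-\bar F(S)\le\sum_jL_j$. The choice of $\lambda$ gives $\Lambda_{g_j}(v)=g_j(y_j)-\lambda k_j$. So if category $j$ has no exceptional cell, \eqref{eq:raise} with $f=g_j$ yields $L_j\le O_j$.

Otherwise, write $g_j=f+\psi$ with $f(x):=\int_0^x\min\{g_j'(s),\lambda\}\,ds$, where $g_j'$ is the right derivative. Then $f$ is concave, non-decreasing and $\lambda$-Lipschitz, and $\psi$ is non-decreasing. We bound the two parts separately.

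First, $\psi(y_j^\star)-\psi(\bar y_j)\le\lambda$. If $C_j\subseteq S$, this holds because $y_j^\star\le\bar y_j$. If not, the first unselected item has value at least $1$, so $g_j(y_j+1)-g_j(y_j)\le\lambda$. Then $\psi$ is constant on $[y_j+1,\infty)$, and $\psi(y_j^\star)-\psi(\bar y_j)\le\psi(y_j+1)-\psi(y_j)\le\lambda$.

Second, $\Lambda_f(v)\le f(y_j)-\lambda k_j+\lambda$. To see this, let $a_t=f(P_{j,t})-f(P_{j,t-1})\ge0$ and $M=\sup(\{0\}\cup\{s>0:g_j'(s)>\lambda\})$. For $t>k_j$ we have $a_t\le\lambda$. Now let $t\le k_j$. If $P_{j,t}\le M$, then $a_t=\lambda(P_{j,t}-P_{j,t-1})\ge\lambda$. If $P_{j,t-1}>M$, then $a_t$ equals a selected gain, so again $a_t\ge\lambda$. At most one index is in neither case, and the bound follows.

Combining the two bounds with \eqref{eq:raise}, and using the Lipschitz property on the exceptional cells,
\[
L_j\le\Lambda_f(\bar w)-\Lambda_f(v)+2\lambda\le O_j+2\lambda+\lambda\sum_{(h,r):\,(j,h,r)\text{ exceptional}}\Delta_h .
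\]
At most $\min\{m,QB\}$ categories have an exceptional cell. The sum of $\Delta_h$ over all exceptional cells is at most $B\rho$. Summing over $j$ and using \eqref{eq:lambda} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $2\beta\ln\rho\le\eps/3$. For $k\ge k_0$, the two lemmas show that with probability at least $1-\delta$,
\[
\opt\le(1+\eps/3)\bar F(S^\star)\le(1+\eps/3)(1+2\eps/3)F(S)\le F(S)/(1-\eps).
\]
The estimate of $k_0$ follows from $B=\wt O(p/(\gamma\eps))$ and $Q=\wt O(1/\eps)$. For each $h$ and $\ell$, the algorithm tests at most $n+1$ prefixes against at most $n+1$ cap vectors, so it runs in polynomial time.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:attr}}

In this subsection, let $\eta=\eps/18$, $\theta=1-\eta$, $D=\lfloor\eta k/(5m)\rfloor$ and $\sigma(t)=\lceil t/\theta\rceil+4D$. For large $c_0$ we have $D\ge1$ and $mp\le k$. Since $\sigma(t)\le(1+2\eta)t+5D$, applying $\sigma$ to $m$ numbers of sum at most $k$ raises their sum by at most $3\eta k$. Powers of $\sigma$ denote iterates.

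\paragraph{The algorithm.}
Let $E_j(t)$ be $1/\gamma_1$ times the sum of the $\gamma_1t$ largest entries of column $j$ in $G_1$, the last counted fractionally. Choose integers $t_j\ge0$ with $\sum_jt_j\le(1-9\eta)k$ that maximize $\sum_jg_j(E_j(t_j))$. Each summand is concave, so greedy allocation does this exactly. For all $j$ and $\ell$, select the $\lfloor\gamma_\ell\sigma^3(t_j)\rfloor$ items of $G_\ell$ with the largest $\wh W_{ij}$, breaking ties by index. As $\sum_j\sigma^3(t_j)\le k$, the selection extends to a proportional set $S$.

\paragraph{Concentration.}
Let $A_j(r)$ be the $r$ items with the largest $W_{ij}$, breaking ties by index. Put $P_j(r)=W_j(A_j(r))$ and $\wt P_j(r)=W_j(A_j(r)\cap G_1)/\gamma_1$. By \eqref{eq:chernoff}, the bounds
\begin{equation}\label{eq:conc}
\big||A_j(r)\cap G_\ell|/\gamma_\ell-r\big|\le\eta r+D,\qquad|\wt P_j(r)-P_j(r)|\le\eta P_j(r)+D
\end{equation}
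hold for all $j$, $\ell$ and $r\in[k]\cup\{n\}$, except with probability at most $8k^2e^{-\eta\gamma D/(3\rho)}$. This is at most $\delta$ for large $c_0$. Assume \eqref{eq:conc}.

Each $A_j(r)\cap G_\ell$ is a prefix of the observed order. Hence $S\supseteq A_j(\sigma^2(t_j))$. Likewise $\wt P_j(t)\le E_j(\sigma(t))$ and $E_j(t)\le\wt P_j(\sigma(t))$ whenever $\sigma(t)\le k$.

Let $r_j=\lceil(1-16\eta)|S^\star\cap C_j|\rceil$. By Assumption~\ref{as:disj}, $\sum_j\sigma^2(r_j)\le(1-10\eta)k+m\le(1-9\eta)k$. Put $v_j=\wt P_j(\sigma(t_j))$ and $v_j^\star=\wt P_j(\sigma(r_j))$. By optimality of the $t_j$,
\begin{equation}\label{eq:vv}
\sum_jg_j(v_j^\star)\le\sum_jg_j\big(E_j(\sigma^2(r_j))\big)\le\sum_jg_j\big(E_j(t_j)\big)\le\sum_jg_j(v_j).
\end{equation}

\paragraph{Returning to latent utilities.}
Let $Y_j=P_j(\sigma^2(t_j))/\theta$ and $Y_j^\star=\theta P_j(r_j)$. We claim that
\begin{equation}\label{eq:four}
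g_j(v_j)-g_j(v_j^\star)\le g_j(Y_j)-g_j(Y_j^\star).
\end{equation}
Drop the index $j$. An application of $\sigma$ either exhausts the category or adds at least $4D$ items of value at least $1$. With \eqref{eq:conc}, this gives two dichotomies:
\[
Y=P(n)/\theta\ \text{ or }\ v\le Y-D;\qquad\qquad v^\star=\wt P(n)\ \text{ or }\ v^\star\ge Y^\star+D .
\]
Suppose $v^\star=\wt P(n)$. If $Y\ge Y^\star$, the left side of \eqref{eq:four} is at most $0$ and the right side is at least $0$. If $Y<Y^\star$, then $Y\ne P(n)/\theta$, so $v\le Y-D$. Also $v^\star\ge\theta P(n)-D\ge Y^\star-D$, and concavity gives \eqref{eq:four}.

Suppose instead $v^\star\ge Y^\star+D$. If $v\le Y-D$, monotonicity suffices. Otherwise $Y=P(n)/\theta\ge Y^\star$ and $v\le\wt P(n)\le Y+D$, and concavity again gives \eqref{eq:four}.

By \eqref{eq:vv}, \eqref{eq:four} and the concavity of $g_j$ and $P_j$,
\[
F(S)\ge\theta\sum_jg_j(Y_j)\ge\theta\sum_jg_j(Y_j^\star)\ge\theta^2(1-16\eta)\opt\ge(1-\eps)\opt .
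\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:overlap}}

\begin{lemma}\label{lem:half}
Let $G$ be a finite set with linear orders $\succeq_a$, targets $t_a\ge0$ and weights $\omega_a\ge0$, for finitely many indices $a$. Let $b\ge0$. One can compute in polynomial time an $x\in[0,1]^G$ with $|x|\le b$ and the following property. Let each $H_a$ be an unknown top segment of $\succeq_a$, and suppose some $z\in[0,1]^G$ has $|z|\le b$ and $z(H_a)\ge t_a$ for all $a$. Then
\[
\sum\nolimits_a\omega_a\min\{x(H_a),t_a\}\ge\tfrac12\sum\nolimits_a\omega_at_a .
\]
\end{lemma}

\begin{proof}
Discard the indices with $t_a=0$. Let $\mathcal P$ be the polytope of tuples $\mathbf x=(x,(x^a)_a)$ with $0\le x^a\le x\le1$, $|x|\le b$ and $|x^a|=t_a$. If $\mathcal P$ is empty, no $z$ exists and we return $0$. Otherwise define
\[
\Psi(\mathbf x,\mathbf z):=\sum_a\frac{\omega_a}{t_a}\sum_{i\succeq_ai'}x_i^az_{i'}^a .
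\]
By symmetry, $\Psi(\mathbf z,\mathbf z)\ge\frac12\sum_a\omega_at_a$ for every $\mathbf z\in\mathcal P$. The minimax theorem gives one $\mathbf x\in\mathcal P$ with $\Psi(\mathbf x,\mathbf z)\ge\frac12\sum_a\omega_at_a$ for all $\mathbf z\in\mathcal P$, and linear programming finds it.

Given $z$ as in the statement, choose $z^a\le z$ supported on $H_a$ with $|z^a|=t_a$. If $i\succeq_ai'$ and $i'\in H_a$, then $i\in H_a$. Hence $\Psi(\mathbf x,\mathbf z)\le\sum_a\omega_ax^a(H_a)\le\sum_a\omega_a\min\{x(H_a),t_a\}$.
\end{proof}

Now let $\eta$ be $\eps$ divided by a large absolute constant. Use the levels $u_h=(1+\eta)^h$ for $0\le h\le Q=\lfloor\log_{1+\eta}\rho\rfloor$, with $\Delta_0=1$ and $\Delta_h=u_h-u_{h-1}$. Let $H_{jh}=\{i:W_{ij}\ge u_h\}$, and put $\bar W_j(x)=\sum_h\Delta_hx(H_{jh})$. Identifying sets with their indicator vectors, $\bar W_j\le W_j\le(1+\eta)\bar W_j$. Call the sets $H_{jh}$ and $[n]$ \emph{features}; there are $N=m(Q+1)+1$ of them. Set
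\[
D=\frac3{\gamma\eta}\ln\frac{2^{2N^2+3}Np}\delta,\qquad K=\Big\lceil\frac{\rho D}\eta\Big\rceil,\qquad k_1=\frac{mK}{\gamma\eta}.
\]

\paragraph{The algorithm.}
\begin{enumerate}
\item Let $R$ consist of the first $\min\{K,|C_j|\}$ items of each $C_j$ by index, so $|R|\le\eta\gamma k$. Let $J=\{j:|C_j|>K\}$.
\item Let $\wt g_j$ interpolate $g_j$ linearly between the points $0,1,1+\eta,(1+\eta)^2,\dots$. By linear programming, maximize $\sum_{j\in J}\wt g_j(\bar W_j(x)/\gamma_1)$ over $x\in[0,1]^{G_1}$ with $|x|\le\gamma_1k$. For the maximizer, put $y_j=\bar W_j(x)/\gamma_1$ and $J'=\{j\in J:y_j>K\}$.
\item For each $\ell\ge2$, obtain $x^\ell$ from Lemma~\ref{lem:half} on $G_\ell$ with $b=(1+5\eta)\gamma_\ell k$. The indices are the pairs $(j,h)$ with $j\in J'$. The pair $(j,h)$ orders $G_\ell$ by decreasing $\wh W_{ij}$ and has
\[
\omega_{jh}=\Delta_h\,g_j(y_j)/y_j,\qquad t_{\ell jh}=\gamma_\ell\max\{0,\ (1-2\eta)x(H_{jh})/\gamma_1-2D\}.
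\]
\item Let $\wh x=x+\sum_{\ell\ge2}x^\ell$. Select $R$, and each item $i$ independently with probability $(1-8\eta)\wh x_i$. Extend the selection to a proportional set $S$. If this is impossible, return any proportional set.
\end{enumerate}

\paragraph{Concentration.}
Let $\chi(i)\in\{0,1\}^N$ record the features containing $i$. Let $\mathcal T$ be the family of sets $\{i:\langle c,\chi(i)\rangle>0\}$ with $c\in\R^N$. Homogeneous halfspaces have VC dimension $N$, so the Sauer--Shelah lemma gives $|\mathcal T|\le(2^N+1)^N\le2^{2N^2}$. Neither $\mathcal T$ nor $S^\circ:=S^\star\cup R$ depends on the partition. By \eqref{eq:chernoff}, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:unif}
\big|z(H\cap G_\ell)/\gamma_\ell-z(H)\big|\le\eta z(H)+D
\end{equation}
for every feature $H$, every $\ell$, and every indicator $z$ of a set in $\mathcal T\cup\{S^\circ\}$. Assume this. By convexity, \eqref{eq:unif} also holds for convex combinations of these indicators.

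\paragraph{The value found in the reference group.}
By \eqref{eq:unif}, $|S^\circ\cap G_1|\le(1+4\eta)\gamma_1k$. For $j\in J$ we have $\rho D\le\eta K\le\eta\bar W_j(S^\circ)$, so $\bar W_j(S^\circ\cap G_1)/\gamma_1\ge(1-2\eta)\bar W_j(S^\circ)$. The indicator of $S^\circ\cap G_1$ divided by $1+4\eta$ is feasible in Step 2. Also $\wt g_j\le g_j$ everywhere, and $g_j\le(1+\eta)\wt g_j$ on $[1,\infty)$. Hence
\begin{equation}\label{eq:ref}
\sum\nolimits_{j\in J}g_j(y_j)\ge(1-O(\eta))\sum\nolimits_{j\in J}g_j(W_j(S^\star)).
\end{equation}

\paragraph{The targets can be met.}
The point $\sum_ix_i\chi(i)$ lies in the polytope $\{\sum_{i\in G_1}s_i\chi(i):0\le s_i\le1\}$. Each vertex of this polytope uniquely maximizes some linear functional, so it equals $\sum_{i\in T\cap G_1}\chi(i)$ for some $T\in\mathcal T$. Thus some convex combination $z$ of indicators of sets in $\mathcal T$ has $z(H\cap G_1)=x(H)$ for all features $H$. Applying \eqref{eq:unif} to $G_1$ and then to $G_\ell$ gives
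\[
z(H_{jh}\cap G_\ell)\ge t_{\ell jh},\qquad z(G_\ell)\le\gamma_\ell\Big(\frac{1+\eta}{1-\eta}(k+D)+D\Big)\le(1+5\eta)\gamma_\ell k .
\]
Each $H_{jh}\cap G_\ell$ is a top segment of the observed order, so the conclusion of Lemma~\ref{lem:half} holds for every $x^\ell$.

For $j\in J'$ we have $\rho D\le\eta y_j$, and so $(1-4\eta)\gamma_\ell y_j\le\sum_h\Delta_ht_{\ell jh}\le\gamma_\ell y_j$. Therefore
\[
a_j:=\gamma_1y_j+\sum_{\ell\ge2}\sum_h\Delta_h\min\{x^\ell(H_{jh}),t_{\ell jh}\}
\]
is at most $y_j$. It is also at most $\bar W_j(\wh x)$. Concavity and Lemma~\ref{lem:half} now give
\begin{equation}\label{eq:frac}
\sum_{j\in J'}g_j(\bar W_j(\wh x))\ge\sum_{j\in J'}\frac{a_j}{y_j}g_j(y_j)\ge\Big(\gamma_1+\frac{(1-4\eta)(1-\gamma_1)}2\Big)\sum_{j\in J'}g_j(y_j).
\end{equation}

\paragraph{Rounding.}
By \eqref{eq:chernoff}, the following holds with probability at least $1-\delta/2$. The random sample has at most $(1-2\eta)\gamma_\ell k+D$ items in each $G_\ell$, and for each $j$ its $\bar W_j$-value is at least $(1-9\eta)\bar W_j(\wh x)-\rho D$. Together with $R$ it then has at most $\gamma_\ell k$ items in each $G_\ell$, so it extends to $S$.

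For $j\in J'$, the bound $\rho D\le\eta K\le\eta\bar W_j(S)$ gives $W_j(S)\ge(1-10\eta)\bar W_j(\wh x)$. For $j\in J\setminus J'$ we have $W_j(S)\ge K\ge y_j$. For $j\notin J$ we have $C_j\subseteq S$. Combining these facts with \eqref{eq:ref} and \eqref{eq:frac} yields $F(S)\ge\big(\frac{1+\gamma_1}2-O(\eta)\big)\opt$. \qed

\section{Limitations and conclusion}

With disjoint categories and common bias, the budget needed to recover near-optimal latent utility does not depend on the number of attributes. Both hypotheses are necessary. Attribute-specific bias forces the budget to grow linearly in $m$, and overlapping categories can force a constant loss at any budget.

Several questions remain. For unbounded $m$ and fixed $\gamma,\tau$, our bounds on the threshold are $\Omega(\eps^{-2})$ and $\wt O(\eps^{-3})$, and we have not closed this gap. We also do not know whether the factor $p$ is needed. Unlike the algorithm of \cite{MV23} and our other two algorithms, Algorithm~\ref{alg:main} does not enforce proportional representation, and its cautious estimates can favor the reference group among items of nearly equal value. Finally, all results rely on random groups and an unbiased reference group, and we have not evaluated the algorithms empirically.

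\end{document}
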